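# Invisible networks in the non-equilibrium steady state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a network of interacting spins leave no trace in its own steady state? We answer this question for the finite asymmetric Ising model with sequential Glauber updates and no self-couplings. Call a connected network invisible if its spins are independent in the steady state at every value of the overall coupling strength $\beta$. We list all invisible networks. They form three infinite series, two of them densely connected, and three sporadic families with four, five and six spins. Every other connected network produces a correlation among at most four spins by order $\beta^7$, and neither number can be lowered. We also find all connected networks whose steady state is, at every $\beta$, the Boltzmann distribution of one fixed Hamiltonian. Besides symmetric and invisible networks, these are only the directed rings that are homogeneous up to signs. For rational parameters and Hamiltonians, both classifications already hold at a single rational $\beta>0$.

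---

Inferring a network from snapshots presupposes that its interactions leave a mark on the steady state. In equilibrium they always do, since the couplings can be read off the Boltzmann distribution. Dettmer, Nguyen and Berg [1] studied the same problem without detailed balance. They reconstructed random asymmetric Ising networks from magnetisations and two- and three-point correlations, and used these observables to tell non-equilibrium from equilibrium dynamics. In their expansion around mean-field theory, the antisymmetric part of the couplings emerges slowly. It cancels at first order, is determined up to a sign at second order, and is fixed at third order. We ask whether there are networks for which the cancellation continues to all orders and in all correlations, and how far one must expand to rule this out.

We consider $N\ge2$ spins $s_i=\pm1$ with local fields
$$
\theta_i=h_i+\sum_j J_{ij}s_j ,\qquad J_{ii}=0 . \tag{1}
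$$
In each step a spin $i$ is chosen uniformly at random and set to $\pm1$ with probability $(1\pm t_i)/2$, where $t_i=\tanh\beta\theta_i$ [2]. The steady state $p_\beta$ is unique and analytic in $\beta\in\mathbb R$. With $m_i=\langle s_i\rangle$ and $\delta s_i=s_i-m_i$, the correlation of a set $S$ of spins is $C_S=\langle\prod_{i\in S}\delta s_i\rangle$, as in [1].

Two spins are *neighbours* if $J_{ij}$ or $J_{ji}$ is non-zero. The steady state factorises over connected components, so we assume throughout that the network is connected. We call it *invisible* if the spins are independent under $p_\beta$ for every $\beta>0$. No condition is placed on the magnetisations.

Irreversible spin dynamics with a Gibbsian steady state go back to Künsch [3]. The closest earlier work is that of Godrèche and Bray [4] and Godrèche [5,6]. They fix the nearest-neighbour Hamiltonian of a regular lattice and solve for translation-invariant flip rates, including rates that preserve the uniform distribution. The homogeneous rings below belong to their solution for the chain. General constructions of rates with a prescribed steady state are given in [7], and the uniform steady state of two antisymmetrically coupled spins is discussed, with different rates, in [8]. Positive results on inference from steady states include the algorithm of [9] and identifiability theorems for continuous variables [10,11]. Here the update rule is fixed, while the graph, couplings and fields are arbitrary. We know of no earlier classification in this setting.

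Independence imposes $2^N-N-1$ conditions on $N^2$ parameters, at each value of $\beta$. On a sparse graph most of these conditions can hold for trivial reasons, but one would not expect large, fully connected solutions. They nevertheless exist for every $N$.

*The invisible networks.* — Relabelling spins preserves invisibility. So does reversing a spin, which changes the sign of its field and of its row and column of $J$. In the following list $h=0$, $J_{ji}=-J_{ij}$, and $x,y,z>0$ unless stated otherwise. In (b)–(f) we give $J_{ij}$ for $i<j$.

- **(a) Rings**, $N\ge3$. Only consecutive spins on a cycle are coupled. The signs are arbitrary, and the absolute values alternate between $x$ and $y$, with $x=y$ if $N$ is odd.
- **(b) Hierarchies**, $N\ge2$. All $J_{ij}=x$.
- **(c) Hierarchies of pairs**, $N\ge4$ even. As in (b), except that $J_{12}=J_{34}=\dots=J_{N-1,N}=y\ge0$.
- **(d) Tetrahedra**, $N=4$. Here $J_{13}=J_{24}=x$, $J_{12}=J_{34}=y$ and $J_{14}=J_{23}=z$.
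- **(e) Pentagons**, $N=5$. Here $J_{ij}=y$ if $j-i\in\{1,4\}$, and $J_{ij}=x$ otherwise.
- **(f) Octahedra**, $N=6$. Here $J_{12}=J_{34}=J_{56}=0$. The remaining $J_{ij}$ equal $x$ for even $j-i$ and $y$ for odd $j-i$.

**Theorem 1.** *For a connected network the following are equivalent.*

*(i) The network is invisible.*

*(ii) $C_S=O(\beta^8)$ as $\beta\to0$ for all sets $S$ of two, three or four spins.*

*(iii) Up to relabelling and reversing spins, the network is one of (a)–(f).*

*In this case $p_\beta$ is uniform for all $\beta$. The equivalence fails if $\beta^8$ is replaced by $\beta^7$, or if the sets of four spins are omitted.*

*Exact cancellation in hierarchies.* — Spin $i$, once chosen, flips with probability $(1-s_it_i)/2$, and $t_i$ does not depend on $s_i$. The uniform distribution is therefore stationary exactly when
$$
G(\mathbf s)\equiv\sum_i s_i\tanh\beta\theta_i=0\quad\text{for all }\mathbf s. \tag{2}
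$$
For (b) and (c) we show that $\sum_is_if(\theta_i)=0$ for every odd function $f$.

For a hierarchy, put $X_k=\sum_{j>k}s_j-\sum_{j\le k}s_j$. This is a walk with steps $-2s_k$ from $M=\sum_js_j$ to $-M$. The field $\theta_i=x(X_{i-1}+X_i)/2$ is $x$ times the midpoint of step $i$. An interval with midpoint $\xi$ thus contributes $f(x\xi)$ whenever the walk crosses it downwards, and $-f(x\xi)$ whenever the walk crosses it upwards. The net number of downward crossings is $\operatorname{sgn}M$ if $|\xi|<|M|$ and zero otherwise. The surviving midpoints are symmetric about zero, so the sum vanishes.

In a hierarchy of pairs, let a pair $(s,s')$ receive the field $\eta$ from the other pairs. It contributes
$$
s f(\eta+ys')+s'f(\eta-ys).
$$
If $s=-s'$, this is zero, and the pair exerts no field on the others. If $s=s'$, it equals $s\tilde f(\eta)$ with the odd function $\tilde f(\eta)=f(\eta+y)+f(\eta-y)$. The aligned pairs form a hierarchy with coupling $2x$, so the sum vanishes again. The remaining families are checked in Sec. VI of the Supplemental Material.

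*Four-point correlations and the seventh order.* — The main work is to prove (ii) $\Rightarrow$ (iii), which occupies Secs. I–V of the Supplemental Material. Two- and three-point correlations force $h=0$ and $J^T=-J$, with all rows of $J$ of equal length. Four-point correlations force the graph to be a ring, or a complete graph with some disjoint edges removed. They also impose three equations, at orders $\beta^3$, $\beta^5$ and $\beta^7$, on each set of four mutually coupled spins. We solve these equations and determine how the solutions fit together.

Four spins are needed. Take $h=0$, and let $J$ be the $4\times4$ matrix of left multiplication by the quaternion $\mathrm i+\mathrm j+\mathrm k$. Right multiplications by $\mathrm i$, $\mathrm j$ and $\mathrm k$ are signed permutations that commute with $J$, so they preserve $p_\beta$. Each product of two distinct spins changes sign under one of them. Hence all two-point correlations vanish at every $\beta$, as do all odd moments. Yet Eq. (S2) gives $C_{1234}=2\beta^3+O(\beta^4)$. The observables used in [1] cannot separate this network from free spins, although its steady state is not uniform.

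The seventh order is needed too. Take $N=7$, $h=0$ and $J_{ij}=-J_{ji}=w_{j-i}$ for $i<j$, with
$$
w_1=w_6=\sin\frac{\pi}{7},\qquad w_2=w_5=\sin\frac{3\pi}{7},\qquad w_3=w_4=\sin\frac{2\pi}{7}. \tag{3}
$$
This network is not on the list. However, two identities of the regular heptagon make all its correlations $O(\beta^7)$, see Sec. VI.

*Parameter inference.* — Relabelling and reversing spins turns one hierarchy into $2^{N-1}(N-1)!$ distinct, fully connected networks. With $x=1/\sqrt N$, their couplings are as strong as those of the random networks in [1]. They all share the steady state of free spins. In particular, the ambiguity between $J$ and its transpose found in [1] is never lifted for them. Since $J^T=-J$, the triangle inequality shows that any estimator has mean relative error at least $1$ on $J$ or on $J^T$, whatever the number of independent snapshots.

These networks are far from equilibrium. A flip of spin $i$ produces the entropy $-2\beta s_i\theta_i$, and under the uniform distribution $s_i$ is independent of $\theta_i$. The entropy production per sweep of $N$ updates is therefore $\sum_i\langle\beta\theta_i\tanh\beta\theta_i\rangle$. For $x=1/\sqrt N$ it grows as $N\,\mathbb E[\beta Z\tanh\beta Z]$, with $Z$ a standard Gaussian.

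*Model selection.* — An invisible network imitates an equilibrium system with zero Hamiltonian. We now allow any Hamiltonian, including one with many-spin terms. We write $J^{\rm sym}=(J+J^T)/2$ and $J^{\rm asym}=(J-J^T)/2$.

**Theorem 2.** *A connected network satisfies $p_\beta\propto e^{-\beta\mathcal H}$ for all $\beta>0$, with a function $\mathcal H(\mathbf s)$ independent of $\beta$, if and only if one of the following holds.*

1. *$J$ is symmetric.*
2. *The network is invisible.*
3. *$h=0$ and the network is a ring with $J_{i,i+1}=\epsilon_ia$ and $J_{i+1,i}=\epsilon_ib$, for constants $a,b$ and signs $\epsilon_i$.*

*Proof.* Let $\partial_iF=\frac12(F|_{s_i=1}-F|_{s_i=-1})$, $\phi_i=-\partial_i\mathcal H$ and $\alpha_i=\theta_i-\phi_i$. Stationarity of $e^{-\beta\mathcal H}$ reads
$$
\sum_i\frac{e^{-\beta s_i(\phi_i-\alpha_i)}-e^{-\beta s_i(\phi_i+\alpha_i)}}{\cosh\beta(\phi_i+\alpha_i)}=0\quad\text{for all }\mathbf s. \tag{4}
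$$
By analyticity this extends to all real $\beta$. Its first order gives $-\sum_is_i\partial_i\mathcal H=\sum_is_i\theta_i$. The operator $\sum_is_i\partial_i$ multiplies a product of $k$ distinct spins by $k$. Hence $\mathcal H$ is, up to a constant, the Ising Hamiltonian of $(h,J^{\rm sym})$, and
$$
\phi_i=h_i+\sum_jJ^{\rm sym}_{ij}s_j,\qquad \alpha_i=\sum_jJ^{\rm asym}_{ij}s_j .
$$

The part of (4) that is even in $\beta$ is
$$
\sum_i\frac{\cosh\beta(\phi_i-\alpha_i)}{\cosh\beta(\phi_i+\alpha_i)}=N .
$$
The terms are positive, so each stays bounded as $\beta\to\infty$. This gives $|\phi_i-\alpha_i|\le|\phi_i+\alpha_i|$. Each term is then at most $1$, and so equals $1$. Inserting this into the odd part, we find that (4) is equivalent to
$$
\phi_i\alpha_i\equiv0\ \text{ for every } i,\qquad \sum_is_i\tanh\beta\alpha_i\equiv0. \tag{5}
$$
All three cases satisfy (5). For the third, use that $J^{\rm asym}$ is zero or a ring of type (a).

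For the converse, call spin $i$ *mixed* if neither $\phi_i$ nor $\alpha_i$ vanishes identically. For such a spin, write $\alpha_i=\sum_j a_js_j$ and $\phi_i=h_i+\sum_j b_js_j$. Comparing coefficients in $\phi_i\alpha_i\equiv0$ gives
$$
h_i=0,\qquad a_jb_k+a_kb_j=0\ \ (j\ne k),\qquad \sum_ja_jb_j=0 .
$$
The middle condition shows that $(a_j)$ and $(b_j)$ have the same support, and that any two of the ratios $b_j/a_j$ on it are opposite. With the last condition, the support consists of exactly two spins $j,k$, and $|a_j|=|a_k|$.

The two neighbours of a mixed spin are thus mixed as well. If there is a mixed spin, the network is therefore a ring in zero field, along which $|J^{\rm asym}_{i,i+1}|$ and $J^{\rm sym}_{i,i+1}/J^{\rm asym}_{i,i+1}$ are constant. This is case 3.

If there is no mixed spin, any spin with $\alpha_i\not\equiv0$ has $\phi_i\equiv0$, and all its neighbours $j$ have $\alpha_j\not\equiv0$. By connectedness, either all $\alpha_i$ vanish or all $\phi_i$ vanish. These are cases 1 and 2. ∎

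*A single coupling strength.* — An experiment usually gives access to only one value of $\beta$. The classifications still apply, apart from isolated coincidences.

**Corollary.** *A connected network that is not on the list has a correlation $C_S$, $2\le|S|\le4$, that vanishes for only finitely many $\beta$. If its fields and couplings are algebraic numbers, for instance rational, this correlation vanishes at no algebraic $\beta>0$. Likewise, if $h$, $J$ and the values of $\mathcal H$ are algebraic, then $p_\beta\propto e^{-\beta\mathcal H}$ at one algebraic $\beta>0$ implies the conclusion of Theorem 2.*

*Proof.* By Theorem 1, some such $C_S$ is not identically zero. By Cramer's rule it is a quotient with non-vanishing denominator and with numerator $\sum_kn_ke^{\lambda_k\beta}$. The $n_k$ are integers, and the $\lambda_k$ are distinct integer combinations of the fields and couplings. A non-zero sum of this kind has finitely many real zeros.

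The Lindemann–Weierstrass theorem [12] states that exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. This excludes algebraic zeros $\beta\neq0$ when the $\lambda_k$ are algebraic. The same argument applies to (4) after clearing denominators. ∎

The coincidences do occur. The chain $\theta_1=s_2$, $\theta_2=2(s_3-s_1)$, $\theta_3=-s_2$ satisfies (2) at a positive root of $2\tanh\beta=\tanh4\beta$. We do not classify these tuned cases. For a uniform steady state at weak coupling, Sec. II restricts their possible graphs.

To conclude, an asymmetric Ising network under sequential Glauber dynamics can be fully connected and produce entropy at an extensive rate, while its snapshots are exactly those of independent coins. The networks that are invisible at all coupling strengths form a short explicit list, and correlations of up to four spins, expanded to seventh order, detect every other connected network. We leave open the corresponding list for parallel updates, and the version of Theorem 2 in which a pairwise Hamiltonian may depend on $\beta$.

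---

# Supplemental Material

In Theorem 1, (i) $\Rightarrow$ (ii) is immediate. Sections I–V assume (ii) and prove (iii). Section VI completes the proof that (iii) implies a uniform steady state, and treats the example (3). We write $w_{ij}=|J_{ij}|$ for the *weights*, and $V_i=\sum_jJ_{ij}^2$.

## I. From correlations to conditions on the couplings

### A. The self-consistent equations

Let $\delta s_S=\prod_{i\in S}\delta s_i$. Stationarity of $\langle\delta s_S\rangle$ under one update gives the equations of [1],
$$
m_i=\langle t_i\rangle,\qquad |S|\,C_S=\sum_{i\in S}\big\langle\delta s_{S\setminus i}\,(t_i-m_i)\big\rangle . \tag{S1}
$$
As in [1,13], let $q$ be the product distribution with the true magnetisations. We expand
$$
t_i=\sum_{T\not\ni i}\hat t_i(T)\,\delta s_T,\qquad \hat t_i(T)=\Big\langle\Big(\prod_{j\in T}\partial_j\Big)t_i\Big\rangle_q .
$$
Since $\tanh$ is odd and $\theta_i$ is affine, $\hat t_i(T)$ is $O(\beta)$ for all $T$, $O(\beta^3)$ for $|T|\ge2$, and $O(\beta^5)$ for $|T|\ge4$. Also $m_i=O(\beta)$.

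Put $v_j=1-m_j^2$, so that $\delta s_j^2=v_j-2m_j\delta s_j$. A product $\delta s_U\delta s_T$ is then a combination, with bounded coefficients, of the $\delta s_W$ with $U\triangle T\subseteq W\subseteq U\cup T$. For $|S|\ge2$, Eq. (S1) becomes
$$
|S|\,C_S=R_S+\sum_{|W|\ge2}L_{SW}C_W,\qquad R_S=\sum_{i\in S}\hat t_i(S\setminus i)\prod_{j\in S\setminus i}v_j . \tag{S2}
$$
Here $L_{SW}=O(\beta)$. If $|S|\le4<|W|$, only terms with $|T|\ge2$ contribute, so $L_{SW}=O(\beta^3)$.

Under (ii), the equations with $|S|\ge5$ form a linear system for the correlations of five or more spins. Its matrix is $\operatorname{diag}(|S|)+O(\beta)$, and its right-hand side is $O(\beta^5)$. These correlations are therefore $O(\beta^5)$. The remaining equations then give
$$
R_S=O(\beta^8)\qquad\text{for }2\le|S|\le4. \tag{S3}
$$

### B. The fields vanish

Let $\eta=\theta_i-J_{ij}s_j$. The cubic Taylor polynomial of $\tanh$ gives
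$$
\hat t_i(\{j\})=\beta J_{ij}\big[1-\tfrac13\beta^2J_{ij}^2-\beta^2\langle\eta^2\rangle_q\big]+O(\beta^5).
$$
Since $m_i=\beta(h_i+\sum_kJ_{ik}m_k)+O(\beta^3)$, we have
$$
\beta^2\langle\eta^2\rangle_q=m_i^2-2\beta^3J_{ij}h_ih_j+\beta^2(V_i-J_{ij}^2)+O(\beta^4).
$$
Therefore
$$
\frac{R_{\{i,j\}}}{v_iv_j}=\Big[\beta J_{ij}-\beta^3J_{ij}\big(V_i-\tfrac23J_{ij}^2\big)+2\beta^4J_{ij}^2h_ih_j\Big]+[i\leftrightarrow j]+O(\beta^5).
$$
By (S3), $J$ is antisymmetric, and neighbours satisfy $V_i=V_j$ and $h_ih_j=0$. By connectedness,
$$
V_1=\dots=V_N\equiv V. \tag{S4}
$$
Next, $\hat t_i(\{j,k\})=-2\beta^3h_iJ_{ij}J_{ik}+O(\beta^4)$, so (S3) also gives
$$
h_iJ_{ij}J_{ik}+h_jJ_{ji}J_{jk}+h_kJ_{ki}J_{kj}=0
$$
for distinct $i,j,k$.

Suppose $h_1\ne0$. The neighbours of spin 1 have zero field, so the last equation allows it only one neighbour, say spin 2. By (S4), spin 2 has no other neighbour. Thus $N=2$ and $h_2=0$. With $\tau=\tanh\beta J_{12}$ and $g=\tanh\beta h_1$,
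$$
t_1=\frac{g(1-\tau^2)+\tau(1-g^2)s_2}{1-g^2\tau^2},\qquad t_2=-\tau s_1 .
$$
This gives $m_2=-\tau m_1$ and $m_1=g(1-\tau^2)/(1+\tau^2-2g^2\tau^2)$. Hence
$$
R_{\{1,2\}}=\frac{\tau(1-\tau^2)(m_1^2-g^2)}{1-g^2\tau^2}=-4\beta^5J_{12}^3h_1^2+O(\beta^7),
$$
contrary to (S3). We conclude that $h=0$.

### C. The four-spin condition

For $h=0$ the magnetisations vanish by symmetry, and $R_S$ is the coefficient of $\prod_{i\in S}s_i$ in the function $G$ of Eq. (2). Expansions of the balance equation in spin products are also used in [4,6].

The Taylor coefficients of $\tanh$ and $\sinh$ are non-zero at exactly the odd orders. So $R_S$ vanishes to the same order in $\beta$ as the corresponding coefficient $\tilde R_S$ of $\sum_is_i\sinh\beta\theta_i$. Expanding $e^{\pm\beta\theta_i}$ as a product shows that $\tilde R_S=0$ for odd $|S|$. For even $|S|$,
$$
\tilde R_S=\sum_{i\in S}K_i\prod_{j\in S\setminus i}\tau_{ij},\qquad K_i=\prod_j\cosh\beta J_{ij},\quad \tau_{ij}=\tanh\beta J_{ij}. \tag{S5}
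$$
For two-element sets, (S3) and connectedness give $K_i-K_j=O(\beta^7)$ for all $i,j$. For four-element sets it follows that
$$
P_S\equiv\sum_{i\in S}\prod_{j\in S\setminus i}\tau_{ij}=O(\beta^8). \tag{S6}
$$
The equation $P_S=0$ is a discrete analogue of Hirzebruch's functional equation for elliptic genera [14], although we need no results from that theory. From here on we use only antisymmetry, (S4) and (S6).

## II. The interaction graph

A spin contributes to $P_S$ only if it is adjacent to all other spins of $S$. Suppose $j,k,l$ are neighbours of $i$, and $l$ is adjacent to neither $j$ nor $k$. Then $P_{\{i,j,k,l\}}$ has a single term, of exact order $\beta^3$, which contradicts (S6). Thus:

$(*)$ Among the neighbours of any spin, each is adjacent to all but at most one of the others.

**Lemma 1.** *A connected graph with property $(*)$ is a path, a ring, or a complete graph with a possibly empty set of disjoint edges removed.*

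This also follows from the structure of paw-free graphs [15].

*Proof.* If all degrees are at most two, the graph is a path or a ring. Otherwise let $i$ have maximal degree, and let $\Gamma$ be its set of neighbours. By $(*)$ and $|\Gamma|\ge3$, the graph induced on $\Gamma$ is connected.

Let $u\notin\Gamma\cup\{i\}$ be adjacent to some $j\in\Gamma$. Then $u$ and $i$ are non-adjacent neighbours of $j$, so $u$ is adjacent to every other neighbour of $j$. Repeating this along $\Gamma$, we see that $u$ is adjacent to all of $\Gamma$. By maximality it has no further neighbours. By $(*)$ at $j$, there is at most one such $u$. The whole graph therefore consists of $\Gamma$, $i$ and possibly $u$. ∎

By (S4), a path must have $N=2$, which is case (b). On a ring, (S4) says that the weights alternate, which is case (a). It remains to treat the third type of graph when some degree is at least three.

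*Remark.* Lemma 1 also applies, without assuming (ii), if $p_\beta$ is uniform at a single $\beta>0$ with $\beta^2V_i<1/4$ for all $i$. In that case $\langle t_i\rangle=0$ forces $h=0$, and (2) gives $R_S=0$ for all $S$. The coefficient $\hat t_i(\{j\})$ has the sign of $J_{ij}$, so $J_{ij}\neq0$ exactly when $J_{ji}\ne0$. Writing differences as integrals,
$$
\hat t_i(\{j,k,l\})=\beta^3J_{ij}J_{ik}J_{il}\;\mathbb E\tanh'''(\beta\theta_i),
$$
where $s_j,s_k,s_l$ are now uniform on $[-1,1]$ and the other spins are independent signs. The expectation is negative because $\tanh'''(\zeta)\le-2+8\zeta^2$. This gives $(*)$ as before.

## III. Four mutually coupled spins

For a set $S$ of four mutually coupled spins, put $\sigma_i=\prod_{j\in S\setminus i}\operatorname{sgn}J_{ij}$. By the order $\beta^3$ of (S6), the four signs are not all equal.

Now take any set of mutually coupled spins. Choose one of them, $o$, and reverse others so that $J_{oj}>0$ throughout the set. A triple with $J_{jk},J_{kl},J_{lj}>0$ would make all four signs of $\{o,j,k,l\}$ positive. So there is no such triple, and the set can be ordered with
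$$
J_{ij}>0\quad\text{for }i<j. \tag{S7}
$$
This is the standard description of the tournaments called local orders [16].

We place the spins in this order at the corners of a convex polygon. Any four of them form a quadrilateral around which the signs $\sigma_i$ alternate. Its diagonals are thus the two edges joining spins of equal $\sigma_i$. Reversing one spin changes all four signs, so the diagonals do not depend on the choices made.

**Lemma 2.** *Every quadrilateral is of one of two kinds.*

- *A **trapezoid** has equal diagonals and at least one pair of equal opposite sides.*
- *A **skew** quadrilateral has sides $u,\ r,\ u+r+r',\ r'$ in cyclic order, with $r\ne r'$. The diagonal at the corner between $u$ and $r$ has weight $u+r$. The other diagonal has weight $u+r'$.*

*Proof.* Label the corners $1,2,3,4$ as in (S7), and set
$$
a_\pm=w_{13}\pm w_{24},\qquad b_\pm=w_{23}\pm w_{14},\qquad c_\pm=w_{12}\pm w_{34}.
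$$
Multiplying out shows that
$$
2P_S=(\tau_{13}-\tau_{24})(\tau_{23}+\tau_{14})(\tau_{12}+\tau_{34})-(\tau_{13}+\tau_{24})(\tau_{23}-\tau_{14})(\tau_{12}-\tau_{34}).
$$
Equivalently,
$$
2P_S\prod_{i<j}\cosh\beta w_{ij}=\sinh\beta a_-\,\sinh\beta b_+\,\sinh\beta c_+-\sinh\beta a_+\,\sinh\beta b_-\,\sinh\beta c_- . \tag{S8}
$$
At order $\beta^3$, condition (S6) gives $a_-b_+c_+=a_+b_-c_-$. If both sides vanish, the quadrilateral is a trapezoid.

Otherwise we use $\log(\sinh\zeta/\zeta)=\zeta^2/6-\zeta^4/180+O(\zeta^6)$. The orders $\beta^5$ and $\beta^7$ show that the triples $(a_-^2,b_+^2,c_+^2)$ and $(a_+^2,b_-^2,c_-^2)$ have the same sum and the same sum of squares. They also have the same product, so they agree up to order.

Rotating or reflecting the weighted quadrilateral changes $P_S$ at most by a sign. We may therefore assume $b_+\ge c_+$ and $b_->0$. Since $b_+$ exceeds both $b_-$ and $|c_-|$, we get $b_+=a_+$. Since $c_+>|c_-|$, we then get $c_+=b_-$ and $|a_-|=|c_-|$. The order $\beta^3$ fixes the sign, $a_-=c_-$. Solving these three linear equations gives the skew form with $u=w_{14}$, $r=w_{12}$ and $r'=w_{34}$. ∎

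We call $u+r+r'$ the *long side*. It exceeds both diagonals. Also, at each corner of a skew quadrilateral, one of the three weights is the sum of the other two.

## IV. Complete graphs

For $N=4$, the identity $V_1+V_2=V_3+V_4$ gives $w_{12}=w_{34}$, and likewise for the other two pairs of opposite edges. With (S7), this is case (d). For $N\ge5$ we first exclude skew quadrilaterals.

### A. Pentagons containing a skew quadrilateral

Label the corners of a pentagon by $k\in\mathbb Z_5$. Its sides are $e_k=w_{k,k+1}$ and its diagonals are $d_k=w_{k,k+2}$.

**Lemma 3.** *If the $d_k$ are not all equal, then up to rotation and scale*
$$
(e_0,\dots,e_4)=(4,1,1,4,1),\qquad(d_0,\dots,d_4)=(2,3,2,2,2). \tag{S9}
$$

*Proof.* The quadrilateral $Q_k=(k,k+1,k+2,k+3)$ has sides $e_k,e_{k+1},e_{k+2},d_{k+3}$ and diagonals $d_k,d_{k+1}$. If it is a trapezoid, then $d_k=d_{k+1}$, and $e_k=e_{k+2}$ or $e_{k+1}=d_{k+3}$. If it is skew, it has one of four types:

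| Type | Long side | $d_k$ | $d_{k+1}$ |
|---|---|---|---|
| A | $d_{k+3}$ | $e_{k+1}+e_{k+2}$ | $e_k+e_{k+1}$ |
| B | $e_{k+1}$ | $e_k+d_{k+3}$ | $e_{k+2}+d_{k+3}$ |
| C | $e_k$ | $e_{k+1}+e_{k+2}$ | $e_{k+2}+d_{k+3}$ |
| D | $e_{k+2}$ | $e_k+d_{k+3}$ | $e_k+e_{k+1}$ |

Let $\mu=\min_kd_k$. Every long side exceeds $\mu$. Rotate the labels so that $d_0=\mu<d_1$. Then $Q_0$ is skew, of type A or C, and $e_1+e_2=\mu$. In particular $e_1$ and $e_2$ are never long sides, so $Q_1$ is a trapezoid or has type A or D.

Suppose $Q_1$ is a trapezoid. Then $d_2=d_1$, and $e_3=e_1$ because $e_2<\mu\le d_4$. None of $e_2,e_3,d_0$ can be a long side, which leaves two possibilities for $Q_2$.

- If $Q_2$ is a trapezoid, then $d_3=d_1$. But $Q_0$ has $d_3>d_1$ in type A and $d_3<d_1$ in type C.
- If $Q_2$ has type D, then $e_4=2\mu$ and $d_3=\mu$. So $Q_0$ has type C, with $e_0=2\mu$ and $d_1=e_2+\mu$. The sides of $Q_3$ are then $e_1,\,2\mu,\,2\mu,\,e_2+\mu$, and $Q_3$ is neither a trapezoid nor skew.

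Both are impossible. Hence $Q_1$ has type A or D, and $d_2=e_1+e_2=\mu$.

Now $Q_2$ cannot be skew. Types A and C would have long side $d_0$ or $e_2$, and types B and D would give $d_2>d_0$. Nor can $Q_4$ be skew. Types A and D would have long side $d_2$ or $e_1$, and types B and C would give $d_0>d_2$. So both are trapezoids, and $d_3=d_4=\mu$.

It follows that $Q_0$ has type C and $Q_1$ has type D. This gives $e_0=e_3=2\mu$ and $d_1=e_2+\mu$. Since $e_3\neq d_0$ and $e_0\ne d_2$, the trapezoids $Q_2$ and $Q_4$ require $e_2=e_4=e_1$. Setting $\mu=2$ gives (S9). ∎

### B. Excluding the exceptional pentagon

For $N=5$, the weights (S9) give $V_0=25$ and $V_2=10$, contrary to (S4).

For $N\ge6$, suppose five spins have the weights (S9), and let $n$ be a sixth. The only skew quadrilaterals of (S9) are $Q_0$ and $Q_1$, and they are exchanged by its symmetry $k\mapsto4-k$. Their cyclic side sequence $(4,1,1,2)$ has no symmetry. By Lemma 3, either quadrilateral therefore determines the weights between its corners and any fifth spin.

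Applied to $Q_0$, this gives $w_{n1}=w_{41}=2$. Applied to $Q_1$, it gives $w_{n1}=w_{01}=4$, a contradiction.

### C. The remaining complete graphs

Let $N\ge5$. Every quadrilateral lies in a pentagon, whose five diagonals are now known to be equal. So every quadrilateral is a trapezoid, and crossing diagonals of the $N$-gon have equal weight. Each diagonal from $i$ crosses $\{i-1,i+1\}$, which in turn crosses $\{i,i+2\}$. All diagonals therefore have the same weight $x$.

By (S4), the sides alternate between two weights $y$ and $z$, with $y=z$ for odd $N$. For $N=5$ this is case (e).

For $N\ge6$, the quadrilateral $(1,2,3,5)$ has sides $y,z,x,x$ in cyclic order, so $y=x$ or $z=x$. For odd $N$ we obtain (b). For even $N$, reversing spin 1 and moving it to the end preserves (S7) and exchanges $y$ with $z$. So we may assume $z=x$, which is (c).

## V. Complete graphs with missing edges

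Call the two ends of a missing edge a *pair*, and all other spins *singles*. Pairs and singles are the *parts* of the graph. There is at least one pair. Since some degree is at least three, there are at least three parts.

**Step 1: couplings to a pair.** For a pair $\{k,k'\}$ and adjacent spins $i,j$ outside it,
$$
P_{\{i,j,k,k'\}}=\tau_{ij}\,(\tau_{ik}\tau_{ik'}-\tau_{jk}\tau_{jk'}). \tag{S10}
$$
The graph outside the pair is connected. By the orders $\beta^3$ and $\beta^5$ of (S6), neither $J_{ik}J_{ik'}$ nor $J_{ik}^2+J_{ik'}^2$ depends on $i$. Reversing $k'$ if necessary, we make $J_{ik}J_{ik'}$ positive. This does not affect the corresponding product for any other pair. All couplings from one part to another then have the same sign.

The multiset $\{w_{ik},w_{ik'}\}=\{x,y\}$ is also independent of $i$. It is the same for all pairs, as one sees from the four weights between two pairs.

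**Step 2: the number of singles.** From $2V=V_k+V_{k'}$ we get $V=(N-2)(x^2+y^2)/2$. If there are $n_1$ singles, each single $i$ therefore satisfies
$$
\sum_{j\text{ single}}w_{ij}^2=\tfrac12(n_1-2)(x^2+y^2). \tag{S11}
$$
This excludes $n_1=1$ and $n_1=2$.

**Step 3: with four or more parts, $x=y$.** Suppose $x<y$. Choose a pair $\{k,k'\}$ and spins $i,j,l$ from three other parts. The quadrilaterals $Q=\{i,j,l,k\}$ and $Q'=\{i,j,l,k'\}$ have the same signs. We may take their diagonals to be $ij,\,lk$ and $ij,\,lk'$ respectively. Since $w_{lk}\ne w_{lk'}$, one of them is skew, say $Q$.

The three weights of $Q$ at $k$ lie in $\{x,y\}$, and one is the sum of the other two. So $y=2x$, and these weights are $x,x,2x$. The weights of $Q'$ at $k'$ are then $2x,2x,x$. Thus $Q'$ is a trapezoid, and $w_{ij}=w_{lk'}$.

The diagonals of $Q$ are therefore $x$ and $2x$. By Lemma 2, its sides are $u,\ x-u,\ 3x-u,\ 2x-u$ with $0<u<x$. None of these equals $x$ or $2x$, whereas both sides at $k$ do. This is a contradiction.

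**Step 4: there are no singles.** If $n_1\ge3$, there are at least four parts, so $x=y$. Any three singles form a quadrilateral with a paired spin $k$. Its three weights at $k$ all equal $x$, so it is a trapezoid. Consequently the diagonal not meeting $k$, and at least one side not meeting $k$, have weight $x$.

Each triangle of singles thus has at most one weight different from $x$. Hence each single has at most one such weight, and the left-hand side of (S11) exceeds $(n_1-2)x^2$. This contradiction gives $n_1=0$.

**Step 5: conclusion.** Apply (S7) to one spin from each pair, always reversing partners together. With four or more pairs, Step 3 gives case (c) with uncoupled partners.

With three pairs and $x=y$ we have case (f). If $x\ne y$, the $x$-edges between any two pairs form a perfect matching, and the $y$-edges form the other one. The edges of one weight then make up two triangles, and those of the other a hexagon. This is again (f), possibly after exchanging the names $x$ and $y$. The proof of (ii) $\Rightarrow$ (iii) is complete.

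## VI. Verification of the examples

### A. Rings and sporadic families

In (a), (d), (e) and (f), every spin has the same multiset of weights, so all $K_i$ are equal. By (S5) and analyticity, (2) holds for all $\beta$ if $P_S\equiv0$ for all even sets $S$. For $|S|=2$ this is antisymmetry. For larger even sets we argue as follows.

- In a ring, no spin is adjacent to three others, so $P_S$ has no terms.
- In (d) and (e), every quadrilateral is a trapezoid, so $P_S\equiv0$ by (S8).
- In (f), a set of four spins containing exactly one pair has $P_S\equiv0$ by (S10). A union of two or three pairs has no terms.

Together with the argument for (b) and (c) in the main text, this shows that every network on the list has a uniform steady state. In particular, (iii) $\Rightarrow$ (i).

### B. The heptagon

For the network (3), all $K_i$ are again equal. By (S2) and (S5), it suffices to show that $P_S=O(\beta^7)$ for all even $S$. By (S7), $P_S$ is an alternating sum, over the corners $i$ of $S$, of the products $\prod_{j\in S\setminus i}\tanh\beta w_{ij}$. It vanishes for $|S|=2$.

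For $|S|=6$, reflect the heptagon about the omitted spin. This preserves all weights and exchanges the positive and negative terms, so $P_S\equiv0$.

For $|S|=4$, the cyclic gaps between the corners are, up to rotation and reflection, $(1,1,1,4)$, $(1,2,2,2)$, $(1,2,1,3)$ or $(1,1,2,3)$. The first three patterns give trapezoids. In the last,
$$
a_\pm=w_2\pm w_3,\qquad b_\pm=w_1\pm w_3,\qquad c_\pm=w_1\pm w_2 .
$$
The addition formulas for the sine give
$$
w_2w_3=w_1(w_2+w_3),\qquad w_2^2-w_1^2=w_2w_3 .
$$
From these identities,
$$
a_-b_+c_+-a_+b_-c_-=2w_3\,(w_2^2-w_2w_3-w_1^2)=0
$$
and
$$
(a_-^2+b_+^2+c_+^2)-(a_+^2+b_-^2+c_-^2)=4\,(w_1w_2+w_1w_3-w_2w_3)=0 .
$$
The orders $\beta^3$ and $\beta^5$ of (S8) therefore cancel, and all correlations are $O(\beta^7)$. The network is complete, has seven spins and has unequal weights, so it is not on the list. By (ii) $\Rightarrow$ (iii), one of its correlations of at most four spins has a non-zero coefficient at order $\beta^7$. ∎
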